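\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}^d}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Hol}{\mathcal{H}_d^{\beta}}
\newcommand{\Frelu}{\mathcal{F}_{\textup{ReLU}}}
\newcommand{\Fsig}{\mathcal{F}_{\textup{sig}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{ReLU integral probability metric and Gaussian averaging:\\
a short proof of the H\"older bound}
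\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Park, Kim, Kong and Kim that the integral probability metric (IPM) generated by single ReLU neurons controls the H\"older-IPM. It covers every dimension and every smoothness index in their statement, with the same exponents. Taylor's formula and one average over a Gaussian vector show that the ReLU-IPM controls the $L^2$ distance between Gaussian smoothings of the two measures. A telescoping sum then removes the smoothing. The proof uses no Fourier or Radon transform, no spherical harmonics, no Sobolev space and no approximation theorem for neural networks. As an application, we obtain the corresponding bound for the sigmoid-IPM.
\end{abstract}

\section{Introduction}

Two probability measures can be compared through the averages that they assign to test functions. A class $\mathcal{F}$ of such functions, called \textit{discriminators}, generates the \textit{integral probability metric} \citep[IPM;][]{muller}
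\[
d_{\mathcal{F}}(\cP,\cQ) := \sup_{f\in\mathcal{F}} \left| \int f \, d(\cP-\cQ) \right| .
\]
Small classes give metrics that are easy to estimate, while statistical guarantees usually concern large classes. It is therefore useful to know when a small class controls a large one.

\citet{park} study the ReLU-IPM, whose discriminators are single neurons on the unit ball of $\R^d$. Their main result (their Theorem 2) says that the IPM of the $\beta$-H\"older class is at most a constant times the ReLU-IPM raised to the power $\min\{1,2\beta/(d+3)\}$, for every $\beta\neq(d+3)/2$. They apply it to covariate balancing and to fair representation learning. Their proof is a reduction to an approximation theorem of \citet{yang}, which carries all of the difficulty.

Our purpose is to prove this result from first principles. We replace the harmonic analysis of earlier arguments by two elementary identities. The first is
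\[
\bG^{\top}\bz \stackrel{d}{=} Z\,|\bz|, \qquad \bG\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d),\quad Z\sim\mathcal{N}(0,1),
\]
which turns a one-dimensional estimate into a $d$-dimensional one. The second is
\[
I-S_{2t}=(I+S_t)(I-S_t),
\]
where $S_t$ is Gaussian smoothing with variance $t$. It lets us remove the smoothing one scale at a time. Neither step depends on the parity of $d$ or on whether $\beta$ is an integer.

Section \ref{sec:review} describes the known routes to the theorem and the earlier ideas that we use. Section \ref{sec:main} states the two steps of the proof and the theorem, Section \ref{sec:app} treats the sigmoid-IPM, and Section \ref{sec:conc} concludes. Complete proofs are in the appendices.

\paragraph{Notations}
Vectors are set in bold, $|\bx|$ is the Euclidean norm, and $u_+=\max(u,0)$. The closed unit ball and the unit sphere of $\R^d$ are $\B$ and $\Sph$. For a function, $\|\cdot\|_p$ is the $L^p$ norm for Lebesgue measure on the whole space. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $d$ and $\beta$.

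\section{Review of existing proofs}
\label{sec:review}

\paragraph{Spherical harmonics}
Following \citet{bach}, \citet{yang} transfer a H\"older function to a sphere and approximate it by integrals of neurons. They need the Gegenbauer coefficients of the ReLU and the equivalence between spherical moduli of smoothness and $K$-functionals. The finite-width corollary quoted by \citet{park} rests on a further theorem about uniform approximation by finite networks.

\paragraph{Radon and Fourier transforms}
\citet{mao} show that functions in the Sobolev space $H^{(d+3)/2}$ are integrals of neurons with controlled total weight. They use Radon inversion, the Fourier slice theorem and Plancherel's identity. \citet[Lemma 2.1]{maiale} gives a compact version by Fourier inversion in polar coordinates. In dual form, \citet{ding} bound by a ReLU-IPM the maximum mean discrepancy (MMD) of the Mat\'ern kernel whose Hilbert space is $H^{(d+3)/2}$.

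Any of these results can be combined with a Littlewood--Paley estimate for H\"older functions, such as (3.6) of \citet{maiale}, to prove the theorem. This is the simplest earlier route that we know. It requires a Sobolev space whose order is fractional for even $d$, a comparison of its norm with one-dimensional profiles, and a frequency decomposition by kernels with vanishing moments. Smoothing and Fourier analysis also underlie the related Cram\'er--Wold inequality of \citet{bobkov}.

\paragraph{Averaging and finite differences}
Our tools are classical. Averaging a squared one-dimensional discrepancy, and then using the positivity of the resulting kernel in place of Fourier analysis, is the method of \citet{alexander} and \citet{chazelle} for half-spaces. \citet{ding} also average squared errors over neurons. Gaussian kernels are averaged over projections by \citet{knop}, and scale mixtures of Gaussian kernels go back to \citet{schoenberg}. Taylor's formula is the usual way to write a ridge function through neurons, and averaged differences are a usual way to smooth a function; both appear in \citet{mao}. Measuring smoothness by $(I-S_t)^m$ is standard in semigroup theory \citep{butzer}, and our telescoping is the device behind the inequality of \citet{marchaud}. What we contribute is the combination of these tools below, and in particular the proof of Proposition \ref{prop:relu}, which we have not seen elsewhere.

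\section{Gaussian averaging: New proof of the H\"older bound}
\label{sec:main}

\subsection{Definition}

The ReLU-IPM is generated by the following class of functions on $\B$:
\[
\Frelu := \left\{ \bx\mapsto(\bth^{\top}\bx+\mu)_+ : \bth\in\Sph,\ \mu\in[-1,1] \right\}.
\]
For $\beta>0$, let $k$ be the integer with $k<\beta\le k+1$. The H\"older norm of a $C^k$ function on $\Omega\subset\R^d$ is
\[
\sum_{|\alpha|\le k}\sup_{\bx\in\Omega}|\partial^{\alpha}f(\bx)|
+\sum_{|\alpha|=k}\ \sup_{\bx\ne\by\in\Omega}
\frac{|\partial^{\alpha}f(\bx)-\partial^{\alpha}f(\by)|}{|\bx-\by|^{\beta-k}},
\]
where $|\alpha|$ is the order of the multi-index $\alpha$. The class $\Hol$ is the unit ball of this norm for $\Omega=\B$. Choosing a larger $\Omega$ could only decrease the H\"older-IPM $d_{\Hol}$, so our bounds cover that convention too.

Throughout, $\cP$ and $\cQ$ are probability measures on $\B$, and $\nu:=\cP-\cQ$. Let $\gamma_t$ be the density of $\mathcal{N}(\mathbf{0},t\mathbf{I}_d)$, and put
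\[
S_tg:=\gamma_t*g, \qquad N(t):=\|\gamma_t*\nu\|_2 \qquad (t>0).
\]
Thus $N(t)$ is the $L^2$ distance between the smoothed densities of $\cP$ and $\cQ$.

\subsection{Theoretical Studies of the Smoothed Distance}

The first step bounds $N(t)$ by the ReLU-IPM. It is the only step that involves neurons, and it is proved in Appendix \ref{pf:relu}.

\begin{proposition}[ReLU-IPM bounds the smoothed distance]\label{prop:relu}
For $0<t\le1$,
\[
N(t)\lesssim t^{-\frac{d+3}{4}}\, d_{\Frelu}(\cP,\cQ).
\]
\end{proposition}

\begin{remark}
The quantity $(4\pi t)^{d/2}N(t)^2$ is the squared MMD for the kernel $e^{-|\bx-\by|^2/(4t)}$; see \eqref{eq:kernel}. We show that it is at most a constant times $t^{-3/2}d_{\Frelu}(\cP,\cQ)^2$. So in the number $d+3$, the $3$ comes from a one-dimensional calculation and the $d$ from the normalization of the Gaussian density.
\end{remark}

The second step bounds the H\"older-IPM by the values of $N$ at dyadic scales. It is proved in Appendix \ref{pf:smooth}.

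\begin{proposition}[Smoothed distances bound H\"older-IPM]\label{prop:smooth}
Let $t_j:=2^{-j}$. For every $\beta>0$ and every integer $n\ge0$,
\[
d_{\Hol}(\cP,\cQ)\lesssim t_n^{\beta/2}+\sum_{j=0}^{n}t_j^{\beta/2}N(t_j).
\]
\end{proposition}

Inserting the first bound into the second leaves a geometric series. We sum it in Appendix \ref{pf:main} and obtain the theorem.

\begin{theorem}[Theorem 2 of \citealp{park}]\label{thm:main}
For every $d\in\mathbb{N}$ and $\beta>0$ there is a constant $c=c(d,\beta)$ such that all probability measures $\cP,\cQ$ on $\B$ satisfy the following.
\begin{enumerate}
\item[(1)] If $\beta<\frac{d+3}{2}$, then
$d_{\Hol}(\cP,\cQ)\le c\, d_{\Frelu}(\cP,\cQ)^{\frac{2\beta}{d+3}}$.
\item[(2)] If $\beta>\frac{d+3}{2}$, then
$d_{\Hol}(\cP,\cQ)\le c\, d_{\Frelu}(\cP,\cQ)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The index $\beta=\frac{d+3}{2}$ is not part of the theorem. There the terms of the series are equal, and our proof gives $d_{\Hol}(\cP,\cQ)\lesssim\delta\log(4/\delta)$ for $\delta=d_{\Frelu}(\cP,\cQ)>0$. The results of \citet{yang} are sharper at this index.
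\end{remark}

\section{Application: Bounding the H\"older-IPM using the sigmoid-IPM}
\label{sec:app}

The sigmoid-IPM of \citet{kim} is generated by
\[
\Fsig:=\left\{\bx\mapsto\textup{sig}(\bth^{\top}\bx+\mu):\bth\in\R^d,\ \mu\in\R\right\},
\qquad \textup{sig}(u)=\frac{1}{1+e^{-u}}.
\]
The activation function enters our proof only through Taylor's formula. Using that formula to first order instead of second gives the next result, proved in Appendix \ref{pf:sig}. It can also be deduced from the step-activation case of Theorem 2.1 of \citet{yang}.

\begin{theorem}[Sigmoid-IPM bounds H\"older-IPM]\label{thm:sig}
Theorem \ref{thm:main} remains true when $\Frelu$ is replaced by $\Fsig$ and $d+3$ by $d+1$.
\end{theorem}

\section{Conclusion}
\label{sec:conc}

We have proved the comparison between the ReLU-IPM and the H\"older-IPM by smoothing the two measures. Relative to the Sobolev route, (i) the comparison with one-dimensional profiles becomes a single Gaussian expectation, (ii) the frequency decomposition becomes the factorization of $I-S_t^2$, and (iii) the only intermediate norms are those of $L^2$ and $L^\infty$. We have not tried to optimize the constant $c(d,\beta)$. Its growth in $d$ matters for applications and would be worth determining.

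\appendix

\section{Auxiliary lemmas}

The three lemmas here are standard. We prove them to keep the paper self-contained.

\begin{lemma}[Gaussian smoothing]\label{lem:gauss}
The function $N$ is nonincreasing. For $t>0$ and bounded $g\in L^2(\R^d)$,
\begin{gather}
(4\pi t)^{d/2}N(t)^2=\iint e^{-|\bx-\by|^2/(4t)}\,d\nu(\bx)\,d\nu(\by), \label{eq:kernel}\\
\left|\int S_tg\,d\nu\right|\le\|g\|_2\,N(t). \label{eq:cs}
\end{gather}
\end{lemma}

\begin{proof}
We have $\gamma_{t+u}=\gamma_u*\gamma_t$, and convolution with a probability density does not increase the $L^2$ norm. Hence $N(t+u)\le N(t)$. Expanding the square in $N(t)^2$ gives $\iint\gamma_{2t}(\bx-\by)\,d\nu(\bx)\,d\nu(\by)$, which proves \eqref{eq:kernel}. Since $\gamma_t$ is even, $\int S_tg\,d\nu=\int g\cdot(\gamma_t*\nu)\,d\bx$, and \eqref{eq:cs} is the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Extension by reflection; \citealp{hestenes}]\label{lem:ext}
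Every $f\in\Hol$ has an extension that vanishes outside $2\B$ and has H\"older norm $\lesssim1$ on $\R^d$.
\end{lemma}

\begin{proof}
Fix distinct $b_0,\dots,b_k\in(0,\frac12]$, and solve the Vandermonde system $\sum_i a_i(-b_i)^l=1$, $l=0,\dots,k$. For $1<r\le2$ and $\bth\in\Sph$, set
\[
f(r\bth):=\sum_{i=0}^k a_i\, f\big((1-b_i(r-1))\bth\big).
\]
By the choice of the $a_i$, all derivatives in $(r,\bth)$ of order at most $k$ match at $r=1$, so $f$ is $C^k$ on $2\B$. The chain rule bounds its H\"older norm on the shell $1\le r\le2$. The unit sphere cuts a segment into at most three pieces, so the norm on $2\B$ is $\lesssim1$ too. Now multiply by a fixed smooth function that equals $1$ on $\B$ and is supported in the interior of $2\B$.
\end{proof}

\begin{lemma}[Iterated differences]\label{lem:diff}
Let $f$ be such an extension and let $m:=k+1$. Then $\|(I-S_t)^mf\|_p\lesssim t^{\beta/2}$ for $t>0$ and $p\in\{2,\infty\}$.
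\end{lemma}

\begin{proof}
Write $D_{\bz}g:=g-g(\cdot-\bz)$. For independent standard Gaussian vectors $\bG_1,\dots,\bG_m$,
\[
(I-S_t)^mf=\E\, D_{\sqrt t\,\bG_1}\cdots D_{\sqrt t\,\bG_m}f .
\]
Differences commute with derivatives. Using the mean value inequality $\|D_{\bz}g\|_\infty\le\|\bz^{\top}\nabla g\|_\infty$ for the first $k$ differences and the H\"older condition for the last one, we get
\[
\|D_{\bz_1}\cdots D_{\bz_m}f\|_\infty\lesssim|\bz_1|\cdots|\bz_k|\,|\bz_m|^{\beta-k}.
\]
The function on the left vanishes outside $2^m$ translates of $2\B$, so the same bound holds in $L^2$. Put $\bz_i=\sqrt t\,\bG_i$ and take expectations, using Minkowski's inequality.
\end{proof}

\section{Proofs of Theoretical Results}

We write $\delta:=d_{\Frelu}(\cP,\cQ)$. Functions in $\Frelu$ take values in $[0,2]$, so $\delta\le2$.

\subsection{Proof of Proposition \ref{prop:relu}}\label{pf:relu}

\paragraph{One direction.}
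For $\psi\in C^2(\R)$ and $u\in[-1,1]$, Taylor's formula reads
\[
\psi(u)=\psi(-1)+\psi'(-1)\,(u+1)_+ +\int_{-1}^1\psi''(b)\,(u-b)_+\,db .
\]
Put $u=\bth^{\top}\bx$ with $\bth\in\Sph$ and integrate against $\nu$. The constant disappears because $\nu$ has total mass zero, and each neuron has integral at most $\delta$ in absolute value. Hence
\begin{equation}\label{eq:ridge}
\left|\int\psi(\bth^{\top}\bx)\,d\nu(\bx)\right|
\le\delta\left(|\psi'(-1)|+\int_{-1}^1|\psi''(b)|\,db\right).
\end{equation}

Let $\kappa(u):=e^{-u^2/4}$. For $\bw=\lambda\bth$ with $\lambda>0$, define
\[
J(\bw):=\iint\kappa\big(\bw^{\top}(\bx-\by)\big)\,d\nu(\bx)\,d\nu(\by),
\qquad
\Psi(u):=\int\kappa\big(\lambda(u-\bth^{\top}\by)\big)\,d\nu(\by).
\]
We use \eqref{eq:ridge} once in each variable. Differentiating $\Psi$ under the integral and taking $\psi(v)=\lambda^j\kappa^{(j)}(\lambda(u-v))$ gives, for every $u$,
\[
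|\Psi^{(j)}(u)|\le\delta\,\lambda^{j+1}\big(\|\kappa^{(j+1)}\|_\infty+\|\kappa^{(j+2)}\|_1\big),
\qquad j=1,2.
\]
Since $J(\bw)=\int\Psi(\bth^{\top}\bx)\,d\nu(\bx)$, taking $\psi=\Psi$ now gives
\begin{equation}\label{eq:J}
|J(\bw)|\lesssim\delta^2\big(|\bw|^2+|\bw|^3\big).
\end{equation}

\paragraph{Gaussian average.}
Let $\bG\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d)$ and $Z\sim\mathcal{N}(0,1)$. For fixed $\bx$ and $\by$, the variables $\bG^{\top}(\bx-\by)$ and $Z|\bx-\by|$ have the same law. By Fubini's theorem and \eqref{eq:kernel},
\[
\E\,J\!\left(\frac{\bG}{\sqrt t}\right)
=\E\iint e^{-Z^2|\bx-\by|^2/(4t)}\,d\nu(\bx)\,d\nu(\by)
=\E\left[\left(\frac{4\pi t}{Z^2}\right)^{d/2}N\!\left(\frac{t}{Z^2}\right)^2\right].
\]
The expression in brackets is nonnegative. On the event $1\le|Z|\le2$ it is at least $(\pi t)^{d/2}N(t)^2$, because $N$ is nonincreasing. Therefore
\begin{equation}\label{eq:avg}
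t^{d/2}N(t)^2\lesssim\E\,J(\bG/\sqrt t).
\end{equation}
For $t\le1$, the right side is $\lesssim\delta^2t^{-3/2}$ by \eqref{eq:J}. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}\label{pf:smooth}

Extend $f\in\Hol$ by Lemma \ref{lem:ext}, and put $f_j:=(I-S_{t_j})^mf$ with $m=k+1$. Since $S_{t_{j-1}}=S_{t_j}^2$, we have $f_{j-1}=(I+S_{t_j})^mf_j$. The telescoping sum $f=f_n-(f_0-f)+\sum_{j=1}^n(f_{j-1}-f_j)$ thus becomes
\begin{equation}\label{eq:tel}
f=f_n-\big[(I-S_{t_0})^m-I\big]f+\sum_{j=1}^n\big[(I+S_{t_j})^m-I\big]f_j .
\end{equation}
Each bracket has the form $\sum_{i=1}^m(\pm1)^i\binom mi S_{it}$. By \eqref{eq:cs} and $N(it)\le N(t)$,
\[
\left|\int\big[(I\pm S_t)^m-I\big]g\,d\nu\right|\le2^m\|g\|_2\,N(t).
\]
Integrating \eqref{eq:tel} against $\nu$ therefore gives
\[
\left|\int f\,d\nu\right|\le2\|f_n\|_\infty+2^m\|f\|_2\,N(t_0)+2^m\sum_{j=1}^n\|f_j\|_2\,N(t_j).
\]
Here $\|f\|_2\lesssim1=t_0^{\beta/2}$ by Lemma \ref{lem:ext}, while $\|f_n\|_\infty\lesssim t_n^{\beta/2}$ and $\|f_j\|_2\lesssim t_j^{\beta/2}$ by Lemma \ref{lem:diff}. Take the supremum over $f$. \qed

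\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Put $s:=\frac{d+3}{2}$. By Propositions \ref{prop:relu} and \ref{prop:smooth}, for every $n\ge0$,
\[
d_{\Hol}(\cP,\cQ)\lesssim t_n^{\beta/2}+\delta\sum_{j=0}^n t_j^{(\beta-s)/2}.
\]
If $\beta>s$ or $\delta=0$, letting $n\to\infty$ proves the claim.

Suppose that $\beta<s$ and $\delta>0$. The geometric sum is then at most a constant times its last term. Let $n\ge0$ be the least integer with $t_n^{s/2}\le\delta$. By minimality if $n\ge1$, and by $\delta\le2$ if $n=0$, we have $\delta\,t_n^{-s/2}\le\max\{2^{s/2},2\}$. Hence
\[
d_{\Hol}(\cP,\cQ)\lesssim t_n^{\beta/2}\big(1+\delta\,t_n^{-s/2}\big)\lesssim\delta^{\beta/s}=\delta^{\frac{2\beta}{d+3}},
\]
which is (1). \qed

\subsection{Proof of Theorem \ref{thm:sig}}\label{pf:sig}

Let $\varepsilon:=d_{\Fsig}(\cP,\cQ)\le1$, and let $H(u):=\lim_{a\to\infty}\textup{sig}(au)$ be the unit step. By bounded convergence, $|\int H(\bth^{\top}\bx-b)\,d\nu(\bx)|\le\varepsilon$ for all $\bth\in\Sph$ and $b\in\R$. Since $\psi(u)=\psi(-1)+\int_{-1}^1\psi'(b)H(u-b)\,db$ on $[-1,1]$, inequality \eqref{eq:ridge} is replaced by
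\[
\left|\int\psi(\bth^{\top}\bx)\,d\nu(\bx)\right|\le\varepsilon\int_{-1}^1|\psi'(b)|\,db .
\]
Using this once in each variable gives $|\Psi'|\le\varepsilon\lambda\|\kappa''\|_1$ and then $|J(\bw)|\lesssim\varepsilon^2|\bw|$. By \eqref{eq:avg}, $N(t)\lesssim\varepsilon\,t^{-(d+1)/4}$. The argument of Appendix \ref{pf:main} now applies with $s=\frac{d+1}{2}$ and with $\varepsilon$ in place of $\delta$. \qed

\end{document}
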